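# One-Sided Matrix Completion with Common Means: Exact Recovery at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix completion asks for the second-moment matrix $T=M^\top M/n$ of an $n\times d$ matrix whose entries are each observed with probability $C/d$. Suppose the rows are drawn from $r$ factors with coherence $\mu$ and condition number $\kappa$. For large $d$, Zhang, Zhang, Nguyen and Lan (2026) obtain Frobenius error $\epsilon$ from $O(\mu^2\kappa^6r^5C^{-2}\epsilon^{-2}d\log d)$ rows.

We show that in the same model the factors can be recovered *exactly* from
$$O\Big(\Big(\frac rC+\frac{\mu\kappa^2r^2}{C^2}\Big)d\log d\Big)$$
rows, and we prove a lower bound that matches this in all five parameters. Estimating $T$ to error $\epsilon$ then costs only $O(r^2\min\{\kappa^2,r\}\epsilon^{-2}\log d)$ further rows, so $\epsilon^{-2}$ no longer multiplies $d$. A polynomial-time algorithm attains the optimal sample size once $\log d\ge C^2\kappa^2+C^4$.

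## 1 Introduction

A matrix of rank $r$ cannot in general be completed from fewer than $r$ entries per row. Cao, Liang and Valiant (2023) showed that, for a tall matrix $M$, two entries per row still suffice to estimate $T=M^\top M/n$. Zhang et al. (2026) study the regime in which every entry is observed with probability $p=C/d$. They work in the *common-means model*, where each row is drawn uniformly from $r$ unknown vectors. Their main result, Theorem 3.4, states that for large $d$, every local minimizer $X$ of a Hájek-weighted loss satisfies $\|XX^\top-T\|_F\le\epsilon$ when
$$n\gtrsim \frac{\mu^2\kappa^6r^5\,d\log d}{C^2\epsilon^2}.\tag{1}$$
They leave open whether the dependence on $r$ can be improved.

Both papers treat a product of two observed entries as a noisy reading of an entry of $T$, and both pay $d/\epsilon^2$. In the common-means model, however, each observed entry is an exact coordinate of some factor. What remains is to decide which factor, and this discrete problem can be solved without error. There are two obstacles.

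1. Values need not identify factors. If the factors are binary, a typical row is consistent with many of them, so the rows cannot be clustered.
2. Our spectral estimate of the row space costs $\kappa^4$, whereas the lower bound is of order $\kappa^2$.

For the first, we replace the unknown label of a row by an unbiased estimate of its indicator vector. These estimates then vote on each coordinate. For the second, we run a tournament among discrete candidates, using the fact that few binary matrices lie near a fixed low-dimensional subspace.

| Reference | Estimand | Sufficient number of rows, divided by $\log d$ |
|---|---|---|
| Cao et al. (2023), two entries per row | $T$ to error $\epsilon$ | $r^3d/\epsilon^2$ at best, in our normalization |
| Zhang et al. (2026) | $T$ to error $\epsilon$ | $\mu^2\kappa^6r^5d/(C^2\epsilon^2)$ |
| Theorem 3.1 | the factors, exactly | $rd/C+\mu\kappa^2r^2d/C^2$ |
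| Theorem 3.1 | $T$ to error $\epsilon$ | the previous line plus $r^2\min\{\kappa^2,r\}/\epsilon^2$ |

**Summary of contributions.**

1. For fixed $C$, we reduce the factor $\mu^2\kappa^6r^5\epsilon^{-2}$ that multiplies $d\log d$ in (1) to $\mu\kappa^2r^2$, and we recover the factors themselves.
2. We prove that our sample size for exact recovery is optimal up to an absolute constant. For fixed $C$ and $\epsilon$ below a constant times $\kappa^{-2}$, our bound for $T$ is optimal up to one logarithm.
3. We give a polynomial-time version. It does not need to know $r$ if it is given a bound on the condition number.

Our estimators are different from that of Zhang et al., and we make no claim about the local minimizers of their loss. Like their theorem, ours concerns noiseless rows and large $d$. The theorem of Cao et al. covers general low-rank matrices, which ours does not.

**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 explains the proof and gives extensions. Sections 5 and 6 discuss related work and open questions. Full proofs are in Appendices A and B.

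## 2 Preliminaries and Notations

Let $u_1,\dots,u_r\in\mathbb R^d$ with $r\ge2$. Put $U=[u_1,\dots,u_r]/\sqrt r$ and $\Sigma=UU^\top$. Row $k$ of $M$ is $u_{z_k}$, where the labels $z_k$ are independent and uniform on $[r]$. The mask entries $I_{kj}$ are independent Bernoulli variables of mean $p=C/d$, independent of the labels, where $C\ge1$. We observe the mask and those $M_{kj}$ with $I_{kj}=1$. A generic row is written $x$, with mask $(I_j)_{j\le d}$.

**Assumption 2.1.** We have $\|U\|_F^2=r$ and $\sigma_{\max}(U)\le\kappa\,\sigma_{\min}(U)$, and every row of $U$ satisfies $\|U_j\|^2\le\mu r/d$.

These are the normalization and coherence bound used in the proofs of Zhang et al. Read literally, their displayed definition of coherence allows one more factor of $r$. Under that reading, replace $\mu$ by $\mu r$ in our bounds.

Define
$$\rho=\mu\kappa^2r,\qquad \lambda=\frac d\rho,\qquad \beta=1+\frac\rho C=1+\frac1{p\lambda},\qquad n_*=\frac{r\beta}{p}\log d .$$
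Thus $n_*=(r/C+\mu\kappa^2r^2/C^2)\,d\log d$. Our explicit version of "$d$ is large" is
$$d\ge c_0\,r^4(C+\rho)^2\tag{2}$$
for a large absolute constant $c_0$. It implies
$$\lambda\ge\max\{32r^2,\sqrt d\},\qquad r\rho\le\sqrt d,\qquad p\beta\le d^{-1/2},\qquad n_*\ge r^5\beta^3\log d.\tag{3}$$

The parameter $\lambda$ measures how well the columns separate the factors. Let $\Pi_j$ be the orthogonal projection onto the vectors $y\in\mathbb R^r$ that satisfy $y_s=y_t$ whenever $u_{sj}=u_{tj}$.

**Claim 2.2.** *Under Assumption 2.1, $\sum_j\Pi_j\succeq\lambda\,\mathrm{Id}$.*

*Proof.* The vector $U_j$ lies in the range of $\Pi_j$, so $\Pi_j\succeq \frac d{\mu r}U_jU_j^\top$. Sum over $j$ and use $\sigma_{\min}(U)\ge\sigma_{\max}(U)/\kappa\ge1/\kappa$. ∎

**Sketches.** A *sketch* is a list of maps $f_j:\mathbb R\to\mathbb R^r$, one for each column. Let $F$ be the $r\times r$ matrix with columns $Fe_s=\sum_jf_j(u_{sj})$. When $F$ is invertible, put
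$$a_j=F^{-1}f_j,\qquad W_s=\sum_ja_j(u_{sj})a_j(u_{sj})^\top .$$
The sketch is *stable* if $F$ is invertible and
$$\sum_sW_s\preceq\frac{32}\lambda\,\mathrm{Id}.\tag{4}$$
Given $x=u_s$, the *soft label* $p^{-1}\sum_jI_ja_j(x_j)$ has mean $e_s$ and covariance at most $W_s/p$. The algorithm will know $f$ but not $F$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm. All constants, including those hidden in $O(\cdot)$ and $\lesssim$, are absolute. "With high probability" means with probability $1-O(1/d)$.

## 3 Estimation and Recovery Guarantees

### 3.1 The Estimator

Given a sketch and a partially observed row, define for $q\in\{2,3\}$ the Horvitz–Thompson statistic
$$H_q=r\sum_{j_1,\dots,j_q}\Big(\prod_{j\in\{j_1,\dots,j_q\}}\frac{I_j}p\Big)\,f_{j_1}(x_{j_1})\otimes\cdots\otimes f_{j_q}(x_{j_q}).\tag{5}$$
Each distinct index occurs once in the product.

> **Algorithm 1.** Split the rows into three equal batches. Split each of the last two batches into $\lceil50\log d\rceil$ equal groups.
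>
> 1. **Sketch.** Build a sketch $f$ from the first batch, by the tournament of Appendix A.2 or the spectral method of Appendix A.3.
> 2. **Calibrate.** For each group of the second batch, compute the averages $\bar H_2,\bar H_3$ and set $B=\bar H_2^{-1/2}$. Decompose $B^{\otimes3}\bar H_3$ by Lemma A.2 into vectors $\hat O=[\hat o_1,\dots,\hat o_r]$. Put $\hat a_j=\hat O^\top Bf_j$.
> 3. **Vote.** For each calibration, column $i$, observed value $v$ and index $s$, average
> $$\frac{rI_i}p\,\mathbf 1\{x_i=v\}\,\Big\langle e_s,\ \hat a_i(x_i)+\frac1p\sum_{j\ne i}I_j\hat a_j(x_j)\Big\rangle\tag{6}$$
> over each group of the third batch, and take the median of these averages. Let $\hat u_{si}$ be the value $v$ whose median exceeds $1/2$.
> 4. **Return** the set $\{\hat u_1,\dots,\hat u_r\}$ produced by the most calibrations, together with $\hat T=r^{-1}\sum_s\hat u_s\hat u_s^\top$.
>
> A calibration is discarded if any of its steps is undefined.

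### 3.2 Sample Complexity

**Theorem 3.1.** *There is a constant $c$ such that the following holds under Assumption 2.1 and (2).*

*(a) If $n\ge cn_*$, Algorithm 1 with the tournament sketch returns $\{u_1,\dots,u_r\}$ with high probability.*

*(b) With the spectral sketch, the algorithm runs in polynomial time, and the same conclusion holds if*
$$n\ge cn_*+c\,\mu\kappa^2r^2d\,\big(\kappa^2+\sqrt{\log d}\big).$$
*This requirement is $O(n_*)$ when $\log d\ge C^2\kappa^2+C^4$.*

*(c) In either case, with high probability,*
$$\|\hat T-T\|_F^2\le\frac{6r^2\min\{\kappa^2,r\}\log d}n.$$

In particular, (1) can be replaced by
$$n\gtrsim\Big(\frac{rd}C+\frac{\mu\kappa^2r^2d}{C^2}+\frac{r^2\min\{\kappa^2,r\}}{\epsilon^2}\Big)\log d.\tag{7}$$
The last term can be dropped whenever $\epsilon\ge C/\sqrt{\mu d}$. It appears only because $T$ depends on the random frequencies of the labels.

The tournament takes exponential time and uses $r$, $p$ and $\rho$. The spectral version uses only $r$ and $p$. Running time is counted in exact real arithmetic.

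**Theorem 3.2.** *There are constants $c_1,c_2>0$ with the following property. Let $\mu,\kappa\ge2$ and assume (2). In each case below, every estimator fails with probability at least $1/2$ for some $U$ satisfying Assumption 2.1.*

*(a) The task is to return $\{u_1,\dots,u_r\}$, and $20r\le n\le c_1n_*$.*

*(b) The task is to achieve $\|\hat T-T\|_F\le\epsilon$, and $20r\le n\le c_1\frac{r\beta}p\log\min\{d,\ c_1\kappa^{-4}\epsilon^{-2}\}$.*

*(c) The task is to achieve $\|\hat T-T\|_F\le\epsilon$, and $c_2e^{2C}r\le n\le c_1e^{-2C}r^2\min\{\kappa^2,r\}/\epsilon^2$.*

**Discussion.** Exact recovery therefore has sample complexity $\Theta(n_*)$. For estimating $T$, the bound (7) is optimal up to a constant whenever $C/\sqrt{\mu d}\le\epsilon\le\kappa^{-2}d^{-0.01}$. For fixed $C$, it is optimal up to a factor $O(\log d)$ for every $\epsilon\le\sqrt{c_1}/(2\kappa^2)$.

## 4 Proof Techniques and Extensions

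### 4.1 Main Proof Ideas

The three propositions below assume Assumption 2.1 and (2).

*From a stable sketch to exact recovery.*

**Proposition 4.1.** *Fix a stable sketch. If $n\ge cn_*$, Steps 2–4 return $\{u_1,\dots,u_r\}$ with high probability.*

Calibration takes place in dimension $r$, so its cost depends on $d$ only through a logarithm. After calibration, the vote (6) has mean close to $\mathbf 1\{u_{si}=v\}$ and variance $O(r\beta/p)$. Constant accuracy decides a bit, which is why $\epsilon$ disappears.

*A stable sketch at the optimal sample size.*

**Proposition 4.2.** *From $cn_*$ rows, the tournament produces a stable sketch with high probability.*

We encode the factors as a binary matrix, and compare two candidates by how far each lies from the column span of the other. Soft labels computed on one half of the columns are tested on the other half. A candidate at squared distance $h>r^2$ from the truth wins its comparison with probability $\exp(-\Omega(hnp/(r\beta)))$. Only $d^{O(h)}$ candidates are that close, and the two exponents balance at $n\asymp n_*$.

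*A stable sketch in polynomial time.*

**Proposition 4.3.** *From $c\rho rd(\kappa^2+\sqrt{\log d})$ rows, the spectral method produces a stable sketch with high probability.*

Here a sharp norm bound for random matrices keeps the extra $\kappa^2$ from multiplying $\log d$.

*The lower bound.* We let two factors differ on only about $\lambda$ columns. The sign of their difference in such a column stays hidden until some row from these two factors reveals it together with a second such column.

### 4.2 Extensions

First, the proof of Theorem 3.1(a) uses Assumption 2.1 only through Claim 2.2. It therefore holds for arbitrary vectors with $\sum_j\Pi_j\succeq\lambda\,\mathrm{Id}$, with $\rho$ defined as $d/\lambda$. The vectors may be coherent or even linearly dependent.

Second, the polynomial-time algorithm can find $r$ from $\kappa$. Appendix A.3 constructs, without using $r$, a matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\sigma_{\max}(U)^2/(8\kappa^2)$. By Weyl's inequality, exactly $r$ of its singular values exceed $\|\hat\Sigma\|/(2\kappa^2)$.

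Third, the last step of Appendix A.3 applies to any estimate within $\sigma_{\min}(U)^2/8$ of $\Sigma$ in spectral norm. So any output of Hájek gradient descent with that accuracy can be rounded to the exact factors using $O(n_*)$ fresh rows.

## 5 Related Work

The closest results are those of Cao et al. (2023) and Zhang et al. (2026). The latter builds on the landscape analysis of Ge, Lee and Ma (2016), which Chen and Li (2019) sharpened for independently sampled entries. Montanari and Sun (2018) and Cai et al. (2021) analyze spectral estimates of the singular subspace of an unbalanced, incomplete matrix. Their subspace guarantees are approximate. Recent near-optimal results on exact completion (Cai, Lu and You, 2026; Yan et al., 2026) recover the whole matrix, and so need at least $r$ entries per row.

For two antipodal sign vectors, recovery from two entries per row is the haplotype assembly problem, where order $d\log d$ reads suffice (Si, Vikalo and Vishwanath, 2014). That model has rank one. Lossy population recovery (Moitra and Saks, 2013) learns general distributions on strings under erasures, with polynomial guarantees when the retention probability is fixed.

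Several of our ingredients come from earlier work.

- Kleinberg and Sandler (2008) use well-behaved left inverses to estimate a user's mixture weights from few observations. Our soft labels follow this idea.
- Rabani, Schulman and Swamy (2014) learn a subspace from pairs and then estimate higher moments in low dimension.
- Whitening followed by orthogonal tensor decomposition is standard (Anandkumar et al., 2014), as is decomposition by Gaussian contraction (Ma, Shi and Steurer, 2016).
- Estimation by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006).
- Cleaning a rough estimate by local votes is familiar from community detection (Abbe, Bandeira and Hall, 2016).

To our knowledge, the optimal sample size and the split-column test that attains it are new.

## 6 Conclusion

In the common-means model, $\Theta(n_*)$ ultra-sparse rows are necessary and sufficient to determine the factors. Any further accuracy in $T$ has a cost that depends only logarithmically on $d$.

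We do not know whether $O(n_*)$ rows suffice in polynomial time when $\log d\ll C^2\kappa^2+C^4$, and we have not optimized condition (2). Our votes rely on exact repetition of values, so noisy rows would need a different final step.

## A Proof of Theorem 3.1

Sections A.1–A.3 prove the three propositions, and Section A.4 combines them. We use the following published inequalities.

**Matrix Chernoff** (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$. If $\mathbb EX\succeq a\,\mathrm{Id}$, then $X\succeq\frac a2\mathrm{Id}$ except with probability $re^{-a/(8R)}$. If $\mathbb EX\preceq a\,\mathrm{Id}$, then $X\preceq2a\,\mathrm{Id}$ except with probability $re^{-a/(3R)}$.

**Matrix Bernstein** (Tropp, 2012). Let $X_k$ be independent centered $r\times r$ matrices with $\|X_k\|\le R$ and $\sum_k\mathbb E\|X_k\|^2\le v$. Then $\Pr[\|\sum_kX_k\|\ge y]\le2r\exp(-y^2/(2v+2Ry/3))$.

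**Gaussian matrices** (Bandeira and van Handel, 2016, Theorem 3.1). A $d\times d$ matrix $X$ with independent $\mathcal N(0,b_{ij}^2)$ entries satisfies
$$\mathbb E\|X\|\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log d}.\tag{8}$$
By Gaussian concentration, the same bound holds for the $L^{2\log d}$ norm of $\|X\|$.

### A.1 Proof of Proposition 4.1

Let $\tilde H_q$ be (5) with $a_j$ in place of $f_j$, so that $H_q=F^{\otimes q}\tilde H_q$.

**Lemma A.1.** *For $q\in\{2,3\}$, we have $\mathbb E\tilde H_q=\sum_se_s^{\otimes q}$ and $\mathbb E\|\tilde H_q\|_F^2\lesssim r^4\beta^3$.*

*Proof.* Condition on $x=u_t$ and put $y_j=a_j(u_{tj})$. Then $\sum_jy_j=e_t$, and $\|y_j\|\le1$ by (3) and (4). Write $I_j/p=1+\xi_j$, where the $\xi_j$ are independent and centered, with variance at most $1/p$. Expanding the product gives
$$\tilde H_q/r=\sum_{|J|\le q}c_J\prod_{j\in J}\xi_j,$$
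where $c_J$ is the sum of $y_{j_1}\otimes\dots\otimes y_{j_q}$ over the tuples that contain every element of $J$. In particular $c_\emptyset=e_t^{\otimes q}$, which gives the mean.

Group the tuples according to which positions hold which elements of $J$. This writes $c_J$ as a sum of at most $4^3$ tensor products. In each product, every $y_j$ with $j\in J$ occurs at least once. Each remaining factor is either one of these vectors or $e_t-\sum_{j\in J}y_j$, and so has norm at most $4$. Hence $\|c_J\|_F\lesssim\prod_{j\in J}\|y_j\|$.

The monomials in $\xi$ are orthogonal, so
$$\mathbb E\big[\|\tilde H_q\|_F^2\mid x=u_t\big]\lesssim r^2\sum_{m=0}^3(\operatorname{tr}W_t/p)^m .$$
By (4), $\sum_t\operatorname{tr}W_t/p\le32r\beta$. Averaging over $t$ gives the bound $O(r^2+r(r\beta)^3)$. ∎

**Lemma A.2.** *Let $\mathcal T=\sum_so_s^{\otimes3}+E$ be a symmetric tensor, where $o_1,\dots,o_r$ is an orthonormal basis of $\mathbb R^r$. Suppose $\|E\|_F\le\eta$, where $\eta\sqrt r$ is at most a small constant. Given $\mathcal T$ and $\eta$, a randomized polynomial-time algorithm returns, with probability at least $0.9$, vectors $\hat o_1,\dots,\hat o_r$ such that $\|\hat o_s-o_s\|\le13\eta$ after relabelling.*

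*Proof.* Repeat the following trial polynomially many times. Draw a standard Gaussian vector $y$. Take a top unit eigenvector $v$ of the matrix $\mathcal T(\cdot,\cdot,y)$, with its sign chosen so that $\mathcal T(v,v,v)\ge0$. If $\mathcal T(v,v,v)\ge1-2\eta$, record $\mathcal T(v,v,\cdot)$. At the end, return a maximal family of recorded vectors whose pairwise distances exceed $1/2$.

If $v$ passes the test, then $\max_s\langle v,o_s\rangle\ge\sum_s\langle v,o_s\rangle^3\ge1-3\eta$. The recorded vector $\sum_t\langle v,o_t\rangle^2o_t+E(v,v,\cdot)$ is then within $6\eta+6\eta+\eta$ of the maximizing $o_s$. It remains to show that every $s$ occurs.

Fix $s$ and put $L=2\sqrt{\log r}$. With probability $r^{-O(1)}$, we have $\langle y,o_s\rangle\in[L+1,L+2]$ and $|\langle y,o_t\rangle|\le L$ for all $t\ne s$. Given this event, these coordinates are independent and all but one are centered. Thus the conditional mean of $\|E(\cdot,\cdot,y)\|_F^2$ is at most $(L+2)^2\eta^2$.

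So with probability $r^{-O(1)}$, the matrix $\sum_t\langle y,o_t\rangle o_to_t^\top$ has top eigenvector $o_s$ with gap at least $1$, and it is perturbed by $O(\eta\sqrt{\log r})$. The Davis–Kahan theorem gives $1-\langle v,o_s\rangle^2\lesssim\eta^2\log r$. Then $\mathcal T(v,v,v)\ge1-\eta-O(\eta^2\log r)\ge1-2\eta$, and a vector near $o_s$ is recorded. ∎

*Calibration.* Let $\delta$ be a small constant times $r^{-1/2}$. By (3), each group contains at least a large constant times $r^5\beta^3$ rows. By Lemma A.1 and Chebyshev's inequality, with probability at least $0.9$,
$$\bar H_2=F(\mathrm{Id}+E_2)F^\top,\qquad \bar H_3=F^{\otimes3}\Big(\sum_se_s^{\otimes3}+E_3\Big),\qquad\|E_2\|_F,\ \|E_3\|_F\le\delta.$$
Put $Q=(\mathrm{Id}+E_2)^{-1/2}$, so that $\|Q-\mathrm{Id}\|_F\le\delta$. Since $B\bar H_2B=\mathrm{Id}$, we have $BF=OQ$ for an orthogonal matrix $O$.

Applying a matrix to one mode of $\sum_se_s^{\otimes3}$ gives a tensor with the same Frobenius norm as that matrix. Replacing $Q$ by $\mathrm{Id}$ one mode at a time therefore yields
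$$\Big\|B^{\otimes3}\bar H_3-\sum_s(Oe_s)^{\otimes3}\Big\|_F\le\delta\sum_{m=0}^3(1+\delta)^m\le5\delta.$$
Apply Lemma A.2 with $\eta=5\delta$. We get $\hat a_j=\Gamma a_j$ with $\Gamma=\hat O^\top OQ$. After relabelling, each row $\gamma_s$ of $\Gamma$ satisfies $\|\gamma_s-e_s\|\lesssim\delta$. Our choice of $\delta$ then gives
$$\|\gamma_s-e_s\|_1\le1/8\qquad\text{for all }s.\tag{9}$$
The groups satisfy (9) independently, each with probability at least $0.8$. With high probability, more than half of them do.

*Voting.* Fix a calibration satisfying (9). Given $x=u_t$, the inner product in (6) is independent of $I_i$. It has mean $\Gamma_{st}$ and variance at most $\gamma_s^\top W_t\gamma_s/p$. The vote therefore has mean $\sum_{t:\,u_{ti}=v}\Gamma_{st}$, which is within $1/8$ of $\mathbf 1\{u_{si}=v\}$. Its second moment is at most
$$\frac rp\sum_t\Big(\Gamma_{st}^2+\frac{\gamma_s^\top W_t\gamma_s}p\Big)\le\frac rp\|\gamma_s\|^2\Big(1+\frac{32}{p\lambda}\Big)\lesssim\frac{r\beta}p.$$
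Each group contains at least a large constant times $r\beta/p$ rows. Its average is thus within $1/8$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median is within $1/8$ except with probability $d^{-6}$.

Take a union bound over the calibrations and over the at most $dr^2$ triples $(i,v,s)$ with $v\in\{u_{1i},\dots,u_{ri}\}$. With high probability, every calibration satisfying (9) returns exactly $\{u_1,\dots,u_r\}$. These calibrations form a majority. ∎

### A.2 Proof of Proposition 4.2

We use two independent sets of $n$ rows, where $n$ is at least a large constant times $n_*$.

**Step 1: encoding.** Let $\mathcal V=\{(j,u_{sj}):j\in[d],s\in[r]\}$. Define $Z\in\{0,1\}^{\mathcal V\times r}$ by $Z_{(j,v),s}=\mathbf 1\{u_{sj}=v\}$. Write $Z_{jv}\in\mathbb R^r$ for a row of $Z$, and $N_{jv}\ge1$ for its number of ones. Then $\Pi_j=\sum_vZ_{jv}Z_{jv}^\top/N_{jv}$.

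Using the first set of rows, let $\hat N_{jv}$ be $r/(np)$ times the number of times $v$ is observed in column $j$. Since $np/r$ is a large multiple of $\log d$, Chernoff's bound gives, with high probability,
$$N_{jv}/2\le\hat N_{jv}\le2N_{jv}\qquad\text{for all }(j,v)\in\mathcal V.\tag{10}$$
In particular, $\mathcal V$ is known.

Assign each column independently and uniformly to one of two sides, $J_1$ or $J_2$. By Claim 2.2, (3) and matrix Chernoff, with high probability,
$$\sum_{j\in J_b}\Pi_j\succeq\frac\lambda4\mathrm{Id}\qquad(b=1,2).\tag{11}$$
Fix outcomes satisfying (10) and (11). All remaining randomness comes from the second set of rows.

**Step 2: the tournament.** A *candidate* is any $Y\in\{0,1\}^{\mathcal V\times r}$. Let $Y^b$ consist of its rows with $j\in J_b$. With the convention $0/0=0$, define
$$G_b(Y)=\sum_{j\in J_b}\sum_v\frac{Y_{jv}Y_{jv}^\top}{\|Y_{jv}\|_1},\qquad \tilde\ell_k^{\,Y,b}=\frac1p\,G_b(Y)^{-1}\sum_{j\in J_b}I_{kj}\frac{Y_{j,M_{kj}}}{\|Y_{j,M_{kj}}\|_1}.$$
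Set $\tilde\ell_k^{\,Y,b}=0$ if $G_b(Y)$ is singular.

We obtain vectors $\ell_k^{Y,b}$ from these in two steps. First replace by zero each vector of norm greater than $32r\beta$. Then replace all $n$ vectors by zero if they violate
$$\sum_k\ell_k\ell_k^\top\preceq\frac{8\beta n}r\mathrm{Id}.\tag{12}$$
So (12) always holds, and the vectors $\ell_k^{Y,b}$ depend only on the labels and on the mask in $J_b$.

Let $g^b(Y,Y')$ be the residual of $Y^b$ after orthogonal projection onto the column span of $Y'^b$. Put
$$D(Y,Y')=\max_{b=1,2}\ \max\big\{\|g^b(Y,Y')\|_F^2,\ \|g^b(Y',Y)\|_F^2\big\}.$$
For each pair with $h=D(Y,Y')>r^2$, use a deterministic rule to order the pair and choose $b$ so that $g=g^b(Y,Y')$ has $\|g\|_F^2=h$. Let $\psi$ clip its argument to $[-64\beta,64\beta]$, and compute
$$\Xi=\frac r{np}\sum_k\sum_{j\in J_b}I_{kj}\,\psi\big(\langle g_{j,M_{kj}},\ \ell_k^{Y,3-b}\rangle\big).$$
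Declare $Y$ the winner if $\Xi\ge h/2$, and $Y'$ otherwise. The tournament selects any candidate that wins all of its comparisons.

**Step 3: one comparison.** For a candidate $Y$ and a side $b$, put $A^{Y,b}=\frac rn\sum_ke_{z_k}(\ell_k^{Y,b})^\top$.

**Lemma A.3.** *For every comparison,*
$$\Pr\Big[\big|\Xi-\operatorname{tr}(g^\top Z^bA^{Y,3-b})\big|>\frac h4\Big]\le2\exp\Big(-\Omega\Big(\frac{hnp}{r\beta}\Big)\Big).$$

*Proof.* Condition on the labels and on the mask in $J_{3-b}$. The numbers $w_{kj}=\langle g_{j,M_{kj}},\ell_k^{Y,3-b}\rangle$ for $j\in J_b$ are then fixed, while the corresponding $I_{kj}$ remain independent. Since $\sum_{j\in J_b}g_{j,M_{kj}}=g^\top Z^be_{z_k}$, we have
$$\frac rn\sum_{k,j}w_{kj}=\operatorname{tr}(g^\top Z^bA^{Y,3-b}).$$
By (12),
$$\sum_{k,j}w_{kj}^2\le\sum_{j,v}\sum_k\langle g_{jv},\ell_k^{Y,3-b}\rangle^2\le\frac{8\beta nh}r.$$
Because $|w-\psi(w)|\le w^2/(64\beta)$, clipping changes the conditional mean of $\Xi$ by at most $h/8$. The summands of $\Xi$ are bounded by $64\beta r/(np)$, and their total variance is at most $8\beta rh/(np)$. Bernstein's inequality at deviation $h/8$ completes the proof. ∎

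**Lemma A.4.** *With high probability, $\|A^{Z,b}-\mathrm{Id}\|\le1/4$ for $b=1,2$.*

*Proof.* Put $G=G_b(Z)=\sum_{j\in J_b}\Pi_j$. For a row with label $t$, the vector before truncation is $\tilde\ell=p^{-1}G^{-1}\sum_{j\in J_b}I_j\Pi_je_t$. Its conditional mean is $e_t$. Its conditional covariance is at most $p^{-1}G^{-1}\big(\sum_j\Pi_je_te_t^\top\Pi_j\big)G^{-1}$. Averaging over $t$ and using (11),
$$\mathbb E\,\tilde\ell\tilde\ell^\top\preceq\frac1r\Big(\mathrm{Id}+\frac{G^{-1}}p\Big)\preceq\frac{4\beta}r\mathrm{Id}.$$
After truncation at norm $32r\beta$, matrix Chernoff shows that (12) fails with probability at most $r\exp(-\Omega(n/(r^3\beta)))$. So with high probability the second replacement in Step 2 changes nothing.

Next, $\mathbb E[re_z\tilde\ell^\top]=\mathrm{Id}$. Truncation changes this mean by at most $r\,\mathbb E\|\tilde\ell\|^2/(32r\beta)\le1/8$ in norm. The truncated matrices have norm at most $32r^2\beta$ and mean squared norm at most $4r^2\beta$. By matrix Bernstein, their average is within $1/8$ of its mean except with probability $2r\exp(-\Omega(n/(r^2\beta)))$. Both failure probabilities are $O(1/d)$ by (3). ∎

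Suppose the conclusion of Lemma A.4 holds. Consider a comparison that involves $Z$ and in which the deviation in Lemma A.3 is at most $h/4$. There are two cases.

- If $Y'=Z$, then $g^\top Z^b=0$, so $\Xi\le h/4$.
- If $Y=Z$, then $g^\top Z^b=g^\top g$ is positive semidefinite with trace $h$. Hence $\operatorname{tr}(g^\top Z^bA^{Z,3-b})\ge3h/4$, so $\Xi\ge h/2$.

In both cases $Z$ wins.

**Step 4: counting candidates.** Let $h\ge r^2$ and suppose $D(Y,Z)\le h$. For each $b$ there is a matrix $R$ with $\|Y^b-Z^bR\|_F^2\le h$. Round the entries of $Z^bR$ to $\{0,1\}$ at the threshold $1/2$. The result differs from $Y^b$ in at most $4h$ entries.

Each column of the rounded matrix records which of at most $dr$ fixed points of $\mathbb R^r$ lie in some halfspace. By the Sauer–Shelah lemma, there are at most $(dr+1)^{r+1}$ such columns. The number of candidates with $D(Y,Z)\le h$ is therefore at most
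$$\big[(dr+1)^{r(r+1)}(dr^2+1)^{4h}\big]^2\le d^{O(h)}.$$
Group the candidates by the integer part $m$ of $D(Y,Z)$. The probability that the deviation exceeds $h/4$ in some comparison involving $Z$ is at most
$$\sum_{m\ge r^2}d^{O(m)}\exp\Big(-\Omega\Big(\frac{mnp}{r\beta}\Big)\Big)\le\frac1d.$$
So with high probability $Z$ wins all of its comparisons. An undefeated candidate then exists, and every undefeated candidate $Y$ satisfies $D(Y,Z)\le r^2$.

**Step 5: the sketch.** Let $Y$ be the selected candidate, and let $\hat N$ be the diagonal matrix of the $\hat N_{jv}$ with $j\in J_1$. Choose $V$ with $r$ orthonormal columns whose span contains the columns of $\hat N^{-1/2}Y^1$. Define $f_j(v)=\hat N_{jv}^{-1/2}V_{jv}$ for $(j,v)\in\mathcal V$ with $j\in J_1$, and $f_j(v)=0$ otherwise.

Put $\Phi=\hat N^{-1/2}Z^1$, so that $F=V^\top\Phi$. By (10) and (11), $\Phi^\top\Phi\succeq\frac\lambda8\mathrm{Id}$. Moreover,
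$$\|(\mathrm{Id}-VV^\top)\Phi\|^2\le\|\hat N^{-1/2}g^1(Z,Y)\|^2\le2r^2\le\lambda/16.$$
Hence $F^\top F\succeq\frac\lambda{16}\mathrm{Id}$. Finally,
$$\sum_{j,s}f_j(u_{sj})f_j(u_{sj})^\top=\sum_{j\in J_1}\sum_v\frac{N_{jv}}{\hat N_{jv}}V_{jv}V_{jv}^\top\preceq2\,\mathrm{Id}.$$
Thus $\sum_sW_s\preceq2(F^\top F)^{-1}\preceq\frac{32}\lambda\mathrm{Id}$, which is (4). ∎

### A.3 Proof of Proposition 4.3

From every row with at least two observed entries, choose a uniformly random ordered pair of distinct observed positions. A row qualifies with probability at least $1/4$. So with high probability the number $m$ of such rows is at least a large constant times $\rho rd(\kappa^2+\sqrt{\log d})$.

Condition on which rows qualify. The chosen pairs $(i_k,j_k)$ are independent, uniform, and independent of the labels. Put
$$w_k=d(d-1)M_{k,i_k}M_{k,j_k},\qquad \hat\Sigma=\frac1m\sum_kw_k\,e_{i_k}e_{j_k}^\top .$$
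Then $\mathbb E\hat\Sigma$ is the off-diagonal part of $\Sigma$.

Write $\sigma=\sigma_{\max}(U)\ge1$, $\nu=\mu r/d$ and $K=d^2r\nu$. A row satisfies $x_i^2\le r\nu$, $\|x\|^2\le r\sigma^2$ and $\mathbb Ex_i^2\le\nu$. Hence
$$|w_k|\le K,\qquad \mathbb E\big[w_k^2\mathbf 1\{i_k=i\}\big]\le K\sigma^2,$$
and the same holds for $j_k$. Also $K\kappa^2=\rho rd\le d^{3/2}$ by (3).

By Gaussian symmetrization, the $L^{2\log d}$ norm of $m\|\hat\Sigma-\mathbb E\hat\Sigma\|$ is at most a constant times that of $\|\sum_k\xi_kw_ke_{i_k}e_{j_k}^\top\|$, where the $\xi_k$ are independent standard Gaussians. Given the data, this matrix has independent Gaussian entries with variances $b_{ij}^2=\sum_kw_k^2\mathbf 1\{(i_k,j_k)=(i,j)\}$. So (8) applies, and we bound its three terms.

If $X$ is a sum of independent $[0,1]$-valued variables and $\theta>0$, then $\Pr[\theta X\ge e^\theta\mathbb EX+y]\le e^{-y}$. For at most $d^2$ such sums, the $L^{\log d}$ norm of $\theta\max X$ is therefore $O(e^\theta\max\mathbb EX+\log d)$.

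Apply this with $\theta=1$ to the row and column sums of $b_{ij}^2/K^2$. Apply it with $\theta=\frac12\log d$ to the individual $b_{ij}^2/K^2$, whose means are at most $2m/d^2$. The square of each term in (8) then has $L^{\log d}$ norm at most a constant times
$$mK\sigma^2+mK^2d^{-3/2}+K^2\log d\ \lesssim\ mK\sigma^2+K^2\log d.$$
The diagonal of $\Sigma$ has norm at most $\nu$. By Markov's inequality, with high probability,
$$\frac{\|\hat\Sigma-\Sigma\|}{\sigma^2/\kappa^2}\le O\bigg(\sqrt{\frac{\rho rd\,\kappa^2}m}+\frac{\rho rd\sqrt{\log d}}m\bigg)+\frac1\lambda\le\frac18.$$
In particular, $\|\hat\Sigma-\Sigma\|\le\sigma_{\min}(U)^2/8$.

Let $V$ hold the top $r$ left singular vectors of $\hat\Sigma$, and define $f_j(v)=vV_j$. By Weyl's inequality, $\|(\mathrm{Id}-VV^\top)\Sigma\|\le\sigma_{\min}(U)^2/4$. So $\|(\mathrm{Id}-VV^\top)y\|\le\|y\|/4$ for every $y$ in the range of $U$. It follows that $F=\sqrt r\,V^\top U$ satisfies $F^\top F\succeq\frac r{2\kappa^2}\mathrm{Id}$. Since
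$$\sum_{j,s}f_j(u_{sj})f_j(u_{sj})^\top=r\sum_j\|U_j\|^2V_jV_j^\top\preceq r\nu\,\mathrm{Id},$$
we obtain $\sum_sW_s\preceq2\nu\kappa^2\,\mathrm{Id}=\frac2\lambda\mathrm{Id}$. ∎

### A.4 Completing the Proof

The three batches are independent. Part (a) follows from Propositions 4.1 and 4.2, and part (b) from Propositions 4.1 and 4.3. If $\log d\ge C^2\kappa^2+C^4$, then $\kappa^2+\sqrt{\log d}\le2C^{-2}\log d$, so the second term in (b) is $O(n_*)$.

For (c), exact recovery gives $\hat T=\Sigma$. Let $n_s$ be the number of rows with label $s$, and put $\eta_s=rn_s/n-1$. By Chernoff's bound, $\max_s\eta_s^2\le6r\log d/n$ with high probability. Since $T-\Sigma=U\operatorname{diag}(\eta_s)U^\top$,
$$\|T-\Sigma\|_F^2=\sum_{s,t}\eta_s\eta_t(U^\top U)_{st}^2\le\frac{6r\log d}n\cdot r\,\sigma_{\max}(U)^2.$$
Finally, $\|U\|_F^2=r$ gives $\sigma_{\max}(U)^2\le r$ and $\sigma_{\min}(U)\le1$. Hence $\sigma_{\max}(U)^2\le\min\{\kappa^2,r\}$. ∎

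## B Proof of Theorem 3.2

### B.1 Parts (a) and (b)

**The instances.** Let $\Delta=\lceil2\lambda\rceil$ and $m=\lfloor(d-\Delta)/(r-1)\rfloor$. Since $\rho\ge16$, we have $(r-1)m\ge d/2$. Choose disjoint sets of columns $S,S_2,\dots,S_r$ with $|S|=\Delta$ and $|S_s|=m$.

Put $\alpha^2=r/(r-1+\kappa^{-2})$, which lies in $[1,\frac r{r-1}]$. For $\theta\in\{\pm1\}^S$, extended by zero outside $S$, define
$$w_s=\frac{\alpha\mathbf 1_{S_s}}{\sqrt m},\qquad v_\theta=\frac{\alpha\theta}{\kappa\sqrt\Delta},\qquad U_\theta=\Big[\frac{w_2+v_\theta}{\sqrt2},\ \frac{w_2-v_\theta}{\sqrt2},\ w_3,\dots,w_r\Big].$$
The singular values of $U_\theta$ are $\alpha$, repeated $r-1$ times, and $\alpha/\kappa$. Its nonzero squared row norms are $\alpha^2/m\le2r/d$ and $\alpha^2/(\kappa^2\Delta)\le\mu r/d$. So Assumption 2.1 holds. We draw $\theta$ uniformly and bound the average probability of success.

**Isolated columns.** Put $L=d$ in part (a), and $L=\min\{d,c_1\kappa^{-4}\epsilon^{-2}\}$ in part (b). In both parts $n\le c_1(r\beta/p)\log L$, which forces $L>1$.

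Call a row *active* if its label is $1$ or $2$. A row *links* $j\in S$ if it is active and observes both $j$ and another column of $S$. Call $j$ *isolated* if no row links it, and let $X$ be the number of isolated columns.

A row links a given column with probability $\omega\le\frac{2p}r\min\{1,p\Delta\}\le\frac{12p}{r\beta}$. For $c_1\le1/96$, this and (3) give
$$\mathbb EX=\Delta(1-\omega)^n\ge\Delta e^{-2n\omega}\ge\Delta L^{-1/4}\ge d^{1/4}.$$
A row links two given columns with probability $\omega_2=2p^2/r$, and $n\omega_2\le d^{-1/2}\log d$ by (3). Both columns are isolated with probability
$$(1-2\omega+\omega_2)^n\le(1-\omega)^{2n}e^{4n\omega_2}.$$
Hence $\operatorname{Var}X/(\mathbb EX)^2\le1/\mathbb EX+e^{4n\omega_2}-1$, which is small when $c_0$ is large.

Apply Chebyshev's inequality to $X$, and also to the number of active rows, using $n\ge20r$. With probability at least $0.8$, we have $X\ge\frac12\Delta L^{-1/4}$ and at least $n/r$ rows are active. Assume that both hold.

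**Hidden signs.** Reveal to the estimator the set of active rows, the labels of all other rows, and $\theta_j$ for every column that is not isolated. An active row that observes an isolated column $j$ sees no other column of $S$. It therefore shows $\theta_j$ only after multiplication by its own independent uniform sign. That sign affects no other observation, because $u_1=u_2$ outside $S$. So the $X$ isolated signs remain independent and uniform given everything the estimator knows.

The set of factors determines $\theta$ up to a global sign. It is thus found with conditional probability at most $2^{1-X}\le0.1$. The total success probability is at most $0.3$, which proves (a).

For (b), the $S\times S$ block of $T$ is $\tau\theta\theta^\top$, where $\tau\ge1/(2\kappa^2\Delta)$ is determined by the number of active rows. Suppose the corresponding block of $\hat T$ is within $\epsilon$ of both $\tau\theta\theta^\top$ and $\tau\theta'\theta'^\top$. If $\theta$ and $\theta'$ differ in $h$ places, then $8\tau^2h(\Delta-h)\le4\epsilon^2$. Consequently,
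$$\min\{h,\Delta-h\}\le4\kappa^4\epsilon^2\Delta\le4c_1\Delta/L\le X/4.$$
All sign vectors for which $\hat T$ succeeds therefore lie within Hamming distance $X/4$ of one fixed vector or of its negative. By Hoeffding's inequality, this set has conditional probability at most $2e^{-X/8}\le0.1$. This proves (b). ∎

### B.2 Part (c)

Put $\zeta=\min\{\kappa^2,r\}\ge2$. Give weight $\zeta/2$ to $\lfloor r/\zeta\rfloor$ indices in $[r]$, and weight $1$ to the others. The total weight is at most $3r/2$. Partition $[d]$ into $r$ blocks whose sizes are proportional to these weights, up to rounding. Let column $s$ of $U$ equal $\sqrt{r/d}$ on block $s$ and zero elsewhere.

This matrix has coherence $1$ and squared condition number at most $\zeta$, so it satisfies Assumption 2.1. Its factors are orthogonal, and $\sum_s\|u_s\|^4\gtrsim r^3\zeta$.

A row has no observed entry with probability $(1-p)^d\ge e^{-2C}$. So with probability at least $0.9$, the number $n_0$ of such empty rows is at least $ne^{-2C}/2\ge c_2r/2$. Reveal $U$ and the labels of all nonempty rows. The number $N_s$ of empty rows with label $s$ is conditionally $\mathrm{Bin}(n_0,1/r)$. The matrices $u_su_s^\top$ are mutually orthogonal, so
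$$\|\hat T-T\|_F^2\ge\frac1{n^2}\sum_s\|u_s\|^4(N_s-y_s)^2,$$
where the numbers $y_s$ are determined by $\hat T$ and the revealed information.

Every atom of the law of $N_s$ has mass $O(\sqrt{r/n_0})$. For a small constant $c'$ and a large $c_2$, it follows that $\Pr[|N_s-y_s|\le c'\sqrt{n_0/r}]\le1/8$. By Markov's inequality, with conditional probability at least $3/4$, the indices for which this event occurs carry at most half of $\sum_s\|u_s\|^4$. Hence, with probability greater than $1/2$,
$$\|\hat T-T\|_F^2\gtrsim\frac{n_0}{rn^2}\cdot r^3\zeta\gtrsim\frac{e^{-2C}r^2\zeta}n.$$
This exceeds $\epsilon^2$ when $c_1$ is small enough. ∎
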